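# Simulated Annealing as an Exploration Rule for Contextual and Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that simulated annealing (SA) can choose the experiments of a bandit learner on an exponentially large arm set, with one noisy sample per round and losses that change every round. The learner anneals on its current model of the losses, stops at a random time, and pulls either the current arm or a proposed neighbour. We assume mean losses in $[0,1]$ and an online estimator whose total squared error on the pulled arms is at most $\mathrm{Est}$. The model may have arbitrary barriers.

For any losses and any schedule $\beta(\cdot)$, the regret over $n$ rounds is at most twice that of an annealer that knows the losses, plus $6\sqrt{n\,\mathrm{Est}\int\beta^2}$. If the true Metropolis chains have conductance at least a known $\phi$ at the temperatures used, SA with resets has regret $O(h\sqrt{n\,\mathrm{Est}\log n/\phi})$. Here $h$ is an entropy parameter, equal to $\log 2k$ on a regular graph with $k$ arms. For finite model classes, this is optimal over weighted graphs up to a factor $O(\sqrt{\log n\log(1/\phi)})$, provided $\phi$ is small, $6\log(1/\phi)\le h\le\phi^{-2}$ and $n$ is large. For a known convex class of such landscapes, we also prove that a policy exists with regret $O(h^{3/2}\sqrt{n\log n/\phi})$ against an oblivious adversary.

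## 1. Introduction

Let $\mathcal A$ be a set of $k\ge2$ arms, and suppose that in each round $t=1,\dots,n$ we face the problem
$$\mu_t^*:=\min_{a\in\mathcal A}\mu_t(a).$$
The *landscape* $\mu_t:\mathcal A\to[0,1]$ is unknown. We pull one arm $a_t$ and observe a noisy value of $\mu_t(a_t)$. In discrete stochastic optimization the landscape is fixed. In a contextual bandit it depends on side information shown at the start of the round. The regret is
$$R_n=\mathbb E\sum_{t=1}^n\big(\mu_t(a_t)-\mu_t^*\big).$$

Shah [1] argued that SA deserves a place among the efficient exploration heuristics for bandits, and that it needs only one sample per iteration. SA is meant for sets too large to enumerate, so the real test of this thesis is whether its regret can avoid any polynomial dependence on $k$. When the landscape changes every round, averaging samples arm by arm is of no use. The natural substitute is to anneal on a fitted model $\hat\mu$, which we call the *surrogate*.

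A surrogate is reliable only where samples have been taken. Elsewhere it may contain false barriers that stop the annealer from reaching the evidence against them. We show that a small change to the last step of SA removes this difficulty. Our main result, Theorem 6, produces a random arm $A$ from any surrogate such that
$$\mathbb E\,\mu(A)-\mu^*\le 23J2^{-J}+3601\,\frac{h^22^J}{\phi}\,\mathbb E\big(\mu(A)-\hat\mu(A)\big)^2. \tag{1}$$
This holds simultaneously for every landscape $\mu$ whose Metropolis chain has conductance at least $\phi$ at the $J$ temperatures used. Thus the annealer either finds a good arm or exposes an error of the model.

### 1.1 Related Literature and Contributions

SA was introduced in [2]. Hajek [3] determined the convergent cooling schedules through the critical depth $\gamma^*$, and Holley and Stroock [4] related that depth to the spectral gap. Noisy evaluations were treated with growing batches in [5, 6]. Sample bounds that avoid enumerating the search space appear in [7] for approximately convex functions and in [8] for nearly convex functions on graphs. For a learner that moves along edges, [1] uses running averages and states a regret bound $O(n^{1-\Delta_{\min}/2\gamma})$, where $\Delta_{\min}$ is the smallest gap and $\gamma$ is the cooling constant. Planning gives $\tilde O(\sqrt{kn})$ in that model for large $n$ [9]. All these results sample one fixed landscape repeatedly.

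Annealing on a surrogate is used in combinatorial black-box optimization [10, 11]. The analysis in [11] concerns an idealized rule that samples the Gibbs measure.

Inequalities of the form (1) bound the decision–estimation coefficient of [14]. Inverse gap weighting gives one with $k$ in place of $h^2/\phi$ [12, 13]. Better ones are known for losses that are linear or convex in the arm [14, 15]. The closest earlier result is that of D. P. Foster and Rakhlin [16]. For submodular rewards, they find a local optimum of the surrogate and apply inverse gap weighting to its neighbours. This can be viewed as a zero-temperature form of our rule, and it relies on every bad arm having a substantially better neighbour. We know of no earlier bound of this kind in terms of conductance.

Our proof borrows two further ideas. The restricted Cheeger constant, and its stability under *uniform* perturbations, were used by Zhang, Liang and Charikar [17]. The use of entropy dissipation to study a chain that has not mixed follows [18]. Here the perturbation is controlled only in mean square, under a law that the perturbed chain itself generates.

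*Contributions:*

1. In Section 3 we compare the learner with noiseless SA, for arbitrary landscapes and schedules.
2. In Section 4 we prove (1) and the resulting regret bound. Without any mixing assumption, the same bound holds relative to the highest trap of each true landscape. Each round costs $O(h\phi^{-2}\log^2n)$ surrogate evaluations in expectation.
3. In Section 5 we treat oblivious adversaries restricted to a known convex class. That result is not computationally efficient.
4. In Section 6 we show that the powers of $n$, $h$, $\phi$ and $\mathrm{Est}$ in Section 4 cannot be improved by any policy, in the parameter range given in the abstract.

The notation is collected in the Appendix.

## 2. Problem Formulation and the Algorithm

The annealer is built from the following objects.

- A connected graph on $\mathcal A$ with symmetric weights $g(a,b)\ge0$. Loops are allowed.
- The proposal $K(a,b)=g(a,b)/g(a)$, where $g(a)=\sum_bg(a,b)$, and its stationary law $\pi_0\propto g(\cdot)$.
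- For a landscape $\mu$ and an inverse temperature $\beta$, the masses and flows
$$w(a)=\pi_0(a)e^{-\beta\mu(a)},\qquad q(a,b)=\pi_0(a)K(a,b)e^{-\beta\max\{\mu(a),\mu(b)\}}.$$

The flow is symmetric. For sets we write $w(S)$ and $q(S,S')$ for the corresponding sums. The Metropolis chain makes proposals at the times of a rate-one Poisson process. It jumps from $a$ to $b$ at rate
$$\frac{q(a,b)}{w(a)}=K(a,b)e^{-y(a,b)},\qquad y(a,b):=\beta\big(\mu(b)-\mu(a)\big)^+.$$
The symbols $\hat w,\hat q,\hat y$ denote the same objects for a surrogate $\hat\mu$.

**Assumptions:**

(i) The landscape $\mu_t$ may depend on the past but is fixed before $a_t$ is drawn. The learner observes $Y_t=\mu_t(a_t)+\zeta_t$, where $\zeta_t$ is conditionally centred and $1$-sub-Gaussian. Successive pulls need not be adjacent.

(ii) Before each pull, an estimator supplies $\hat\mu_t:\mathcal A\to[0,1]$. For a known number $\mathrm{Est}\ge1$, however the arms are chosen,
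$$\mathbb E\sum_{t=1}^n\big(\hat\mu_t(a_t)-\mu_t(a_t)\big)^2\le\mathrm{Est}.$$

Assumption (ii) is the usual online regression guarantee [13]. We recall the standard example.

**Lemma 1.** *Suppose that $\mu_t=f^*(\xi_t,\cdot)$, where $\xi_t$ is the observed context and $f^*$ lies in a known finite class $\mathcal F$ of $[0,1]$-valued functions, with $|\mathcal F|\ge2$. Then (ii) holds with $\mathrm{Est}=9\log|\mathcal F|$.*

*Proof.* Give each $f$ initial weight one. In round $t$, multiply its weight by
$$\exp\big(-\tfrac14[(Y_t-f(\xi_t,a_t))^2-\zeta_t^2]\big).$$
The normalized weights are observable. Let $\hat\mu_t$ be the weighted mean of $f(\xi_t,\cdot)$ before the update.

With $\delta=f(\xi_t,a_t)-\mu_t(a_t)$, the multiplier has conditional mean at most $e^{-\delta^2/8}\le1-\delta^2/9$. By Jensen's inequality, the logarithm of the total weight falls in conditional expectation by at least $(\hat\mu_t(a_t)-\mu_t(a_t))^2/9$. It starts at $\log|\mathcal F|$ and stays nonnegative, because $f^*$ keeps weight one. ∎

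### 2.1 The Probe

Our algorithms explore through the following step. A *probe from $a$ at $\beta$* draws $b\sim K(a,\cdot)$ and returns $b$ with probability
$$\alpha(a,b)=\frac1{2(1+\hat y(a,b))}.$$
Otherwise it returns $a$. This replaces the exponential acceptance probability by an inverse gap weight [12].

A probe raises the expected surrogate loss by at most $1/(2\beta)$. Put $d=\beta|\mu-\hat\mu|$. Then
$$|y(a,b)-\hat y(a,b)|\le d(a)+d(b). \tag{2}$$
If $A$ is a probe from an arm with law $\nu$, then
$$\mathbb E\,d(A)^2=\sum_{a,b}\nu(a)K(a,b)\big[(1-\alpha(a,b))\,d(a)^2+\alpha(a,b)\,d(b)^2\big]. \tag{3}$$

### 2.2 Failure of Boltzmann Exploration

Sampling Gibbs measures of the surrogate does not suffice. Take the cube $\{0,1\}^N$ with single-bit proposals and $\mu(a)=|a|/N$, where $|a|$ counts the ones. Let $\hat\mu=1$ on $E=\{|a|<N/4\}$, and $\hat\mu=\mu$ elsewhere.

The surrogate is maximal on $E$. Each of its Gibbs measures therefore gives $E$ mass at most $\pi_0(E)\le e^{-N/8}$. Any mixture of temperatures has expected gap at least $(1-e^{-N/8})/4$ and mean squared error at most $e^{-N/8}$. Yet $\mu$ has conductance at least $1/(4N)$ at every temperature, by the second example in Section 4. So (1) fails for Boltzmann exploration when $N$ is large.

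## 3. Arbitrary Landscapes

Fix a starting arm and a bounded, piecewise continuous schedule $\beta:[0,\tau]\to[0,\infty)$. Assume that
$$\Lambda:=\int_0^\tau\beta(s)^2\,ds>0.$$
Let $r^\circ(\mu)$ be the expected gap $\mu(X_\tau)-\mu^*$ of this annealer when it runs on $\mu$ itself. The regret of noiseless SA is $R_n^\circ=\mathbb E\sum_tr^\circ(\mu_t)$.

> **Algorithm 1 (one round).**
>
> **Input:** surrogate $\hat\mu$; schedule $\beta(\cdot)$; $\rho\in(0,1]$.
>
> **(a)** Run SA on $\hat\mu$, obtaining $(X_s)_{s\le\tau}$.
>
> **(b)** Draw $s$ with density $\beta(s)^2/\Lambda$. Let $A'$ be a probe from $X_s$ at $\beta(s)$.
>
> **Output:** $A'$ with probability $\rho$, and $X_\tau$ otherwise.

### 3.1 Perturbation Bound

**Lemma 2.** *Let $P$ and $\hat P$ be the path laws of SA on $\mu$ and on $\hat\mu$. Then*
$$\mathrm{KL}(\hat P\|P)\le4\Lambda\,\mathbb E\big(\mu(A')-\hat\mu(A')\big)^2.$$

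*Proof.* The likelihood ratio formula for finite-state jump processes gives
$$\mathrm{KL}(\hat P\|P)=\int_0^\tau\mathbb E_{\hat P}\sum_bK(X_s,b)\,\Gamma(X_s,b)\,ds,$$
where
$$\Gamma=e^{-y}-e^{-\hat y}+e^{-\hat y}(y-\hat y)=\int_{\hat y}^{y}(y-z)e^{-z}\,dz.$$
Let $\delta=|y-\hat y|$. If $y\ge\hat y$, then $\Gamma\le e^{-\hat y}\delta^2/2$. If $y<\hat y$, then
$$\Gamma=e^{-y}\int_0^\delta ze^{-z}dz\le e^{-y}\min\Big\{\frac{\delta^2}2,\frac\delta e\Big\}\le\frac{\delta^2}{(1+y)(1+\delta)}.$$
In both cases $\Gamma\le\delta^2/(1+\hat y)=2\alpha\delta^2$. By (2) and $\alpha\le1/2$,
$$\Gamma(a,b)\le4\big[(1-\alpha)d(a)^2+\alpha\,d(b)^2\big].$$
Apply (3) and integrate over $s$. ∎

### 3.2 Regret Bound

**Theorem 3.** *Under (i) and (ii), Algorithm 1 with $\rho=\min\{1,\sqrt{8\Lambda\,\mathrm{Est}/n}\}$ satisfies*
$$R_n\le2R_n^\circ+6\sqrt{n\Lambda\,\mathrm{Est}}.$$

*Proof.* If $\rho=1$, the claim follows from $R_n\le n$. Otherwise, condition on the past and on $\mu_t,\hat\mu_t$. Let $p$ and $\hat p$ be the laws of $X_\tau$ under $P$ and $\hat P$. We have
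$$\hat p\le2p+2\big(\sqrt{\hat p}-\sqrt p\big)^2,\qquad\sum_a\big(\sqrt{\hat p(a)}-\sqrt{p(a)}\big)^2\le\mathrm{KL}(\hat P\|P).$$
Gaps lie in $[0,1]$, and the probe is pulled with probability $\rho$. Lemma 2 therefore bounds the expected gap in round $t$ by
$$\rho+2r^\circ(\mu_t)+\frac{8\Lambda}\rho\,\mathbb E\big(\mu_t(a_t)-\hat\mu_t(a_t)\big)^2.$$
Sum over $t$ and use (ii). ∎

This argument charges a full unit of loss for every probe, and it pays for the whole duration of the run. The next section removes both costs.

## 4. Annealing with Resets

Fix $\phi\in(0,1]$, an integer $J\ge1$, and a number
$$h\ge\log\frac2{\min_a\pi_0(a)}. \tag{4}$$
In particular $h\ge\log2k\ge\log4$. We use the inverse temperatures $\beta_j=2^jh$ for $1\le j\le J$.

> **Algorithm 2 (one round).**
>
> **Input:** surrogate $\hat\mu$; parameters $\phi,h,J$.
>
> **Initialization:** any arm $x$; $\tau=2500h/\phi^2$.
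>
> **For** $j=1,\dots,J$, and within each $j$ for $i=1,\dots,2J$:
>
> **(a)** Run the Metropolis chain of $\hat\mu$ at $\beta_j$ from $x$, for a time uniform on $[0,\tau]$. Call the endpoint $X_{j,i}$.
>
> **(b)** Let $A_{j,i}$ be a probe from $X_{j,i}$ at $\beta_j$.
>
> **(c)** If $\hat\mu(X_{j,i})<\hat\mu(x)$, set $x\leftarrow X_{j,i}$.
>
> **Output:** $A=A_{j,i}$, where $j$ has probability proportional to $2^j$ and $i$ is uniform, independently of the runs.

Only the output is pulled.

**Definition 1** (*Conductance*). The conductance of $\mu$ at $\beta$ is
$$\Phi_\beta(\mu)=\min_{\emptyset\ne S\subsetneq\mathcal A}\frac{q(S,S^c)}{\min\{w(S),w(S^c)\}}.$$

By Cheeger's inequality, the relaxation time lies between $1/(2\Phi_\beta)$ and $2/\Phi_\beta^2$.

**Definition 2** (*Trap Level*). A nonempty set $S$ is a *trap* of $\mu$ at $\beta$ if $q(S,S^c)<\phi\,w(S)$. The *trap level* $v(\mu)$ is the least $v\ge\mu^*$ such that, for every $j\le J$, each trap at $\beta_j$ contains an arm of loss at most $v+h/\beta_j$.

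Every landscape has a trap level. It places no restriction on barriers between wells whose bottoms lie below it.

**Lemma 4.**

*(a) If $\Phi_{\beta_j}(\mu)\ge\phi$ for all $j\le J$, then $v(\mu)=\mu^*$.*

*(b) Let $p\in(0,1]$ and $r>0$. Suppose that each arm $a$ with $\mu(a)>v_0$ has a neighbour $a'$ with $K(a,a')\ge p$ and $\mu(a')\le\mu(a)-(\mu(a)-v_0)/r$. If $\phi\le p/2$ and $h\ge r\log(2/p)$, then $v(\mu)\le v_0$.*

*Proof.* (a) A trap at $\beta=\beta_j$ has $w(S)>w(S^c)$. By (4),
$$e^{-\beta\min_S\mu}\ge w(S)>\tfrac12w(\mathcal A)\ge e^{-h-\beta\mu^*}.$$

(b) The hypothesis forces $v_0\ge\mu^*$. Let $S\subseteq\{\mu>v_0+h/\beta\}$. The edges $(a,a')$ with $a\in S$ carry total flow at least $p\,w(S)$. Each satisfies $q(a,a')\le e^{-h/r}w(a')K(a',a)$, so those that end in $S$ carry at most $p\,w(S)/2$. Hence $S$ is not a trap. ∎

**Examples.**

1. *Complete graph.* If $K\equiv1/k$, every set $S$ that omits a given optimal arm sends flow $w(S)/k$ to that arm. Thus $\Phi_\beta\ge1/k$ for all landscapes. Theorem 7 then recovers the bound of [13] up to logarithms.

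2. *Plateaus.* On $\{0,1\}^N$, let $\mu(a)=\sum_ic_i\mathbf 1\{a_{B_i}\ne z_i\}$, with $c_i\ge0$, $\sum c_i\le1$, and unknown disjoint blocks $B_i$ of size at most $m$. On one block, normalize the masses so that every string other than $z_i$ has mass one. All edges of the block then have equal flow. Comparing each string with $z_i$ along a shortest path gives Poincaré constant at most $m2^m$, when each bit is proposed at rate one. Tensorization gives $\Phi_\beta\ge1/(2Nm2^m)$ for every $\beta$. This is inverse polynomial for $m=O(\log N)$, although an arm with two wrong bits in every block has no better neighbour.

### 4.1 A Single Temperature

The following lemma contains the main argument. The chain runs on $\hat\mu$, while the trap level refers to $\mu$.

**Lemma 5.** *Let $\beta=\beta_j$ and $v=v(\mu)$. Let $X$ and $A$ result from steps (a) and (b), started at $x$. Then*
$$\mathbb E\,\hat\mu(A)\le\hat\mu(x)+2h/\beta. \tag{5}$$
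*If moreover $\hat\mu(x)\le v+10h/\beta$, then*
$$\mathbb P\big(\hat\mu(X)>v+5h/\beta\big)\le\frac12+\frac{45\beta^2}{\phi}\,\mathbb E\big(\mu(A)-\hat\mu(A)\big)^2. \tag{6}$$

*Proof.* Let $\nu_s$ be the law of the chain at time $s$, and put $u_s=\nu_s/\hat w$. The forward equation is
$$\hat w(a)\,\dot u_s(a)=\sum_b\hat q(a,b)\big(u_s(b)-u_s(a)\big). \tag{7}$$
By the maximum principle, $u_s\le u_0(x)\le e^{h+\beta\hat\mu(x)}$. Therefore
$$\beta\sum_a\nu_s(a)\hat\mu(a)+\mathrm{KL}(\nu_s\|\pi_0)=\sum_a\nu_s(a)\log u_s(a)\le h+\beta\hat\mu(x).$$
The probe adds at most $1/(2\beta)$ to the expected surrogate loss, so (5) follows.

To prove (6), set $M=e^{\beta v+3h}$ and $\tilde u_s=\max\{u_s,M\}$. Define, with the sum over unordered pairs,
$$D_s=\sum_{\{a,b\}}\hat q(a,b)\,|\tilde u_s(a)-\tilde u_s(b)|.$$

**Step 1: $D_s$ is small on average, for every surrogate.** Let $\Psi(z)=0$ for $z\le M$, and $\Psi(z)=z\log(z/M)-z+M$ for $z>M$. Put $H_s=\sum_a\hat w(a)\Psi(u_s(a))\ge0$. The hypothesis on $x$ gives
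$$H_0\le\log^+\big(u_0(x)/M\big)\le8h.$$
By (7),
$$-\dot H_s=\sum_{\{a,b\}}\hat q(a,b)\big(u_s(a)-u_s(b)\big)\log\frac{\tilde u_s(a)}{\tilde u_s(b)}\ \ge\ \sum_{\{a,b\}}\hat q(a,b)\frac{(\tilde u_s(a)-\tilde u_s(b))^2}{\max\{u_s(a),u_s(b)\}}.$$
Here pairs with both values at most $M$ contribute zero. For the other pairs we used $\log z\ge1-1/z$.

Next,
$$\sum_{\{a,b\}}\hat q(a,b)\max\{u_s(a),u_s(b)\}\le\sum_a\hat w(a)u_s(a)=1.$$
The Cauchy–Schwarz inequality gives $D_s^2\le-\dot H_s$, and hence
$$\frac1\tau\int_0^\tau D_s\,ds\le\sqrt{\frac{8h}\tau}=\frac{\sqrt8}{50}\,\phi. \tag{8}$$

**Step 2: mass at a high level forces flow in the true landscape.** Fix $s$ and drop it from the notation. Let
$$G=\{d\le1\},\qquad\psi=(u-M)^+\mathbf 1_G.$$
If $a\in G$ and $\mu(a)\le v+h/\beta$, then
$$u(a)\le1/\hat w(a)\le e^{\beta v+2h+1}\le M.$$
Thus $\psi$ is supported on $\{\mu>v+h/\beta\}$, and no set $\{\psi>z\}$ with $z\ge0$ is a trap. Integrating over $z$ gives
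$$\phi\sum_aw(a)\psi(a)\le\sum_{\{a,b\}}q(a,b)|\psi(a)-\psi(b)|. \tag{9}$$

Let $W=\{\hat\mu>v+5h/\beta\}$. Then $M\hat w(W)\le e^{-2h}\le1/16$. Since $\hat w\le e\,w$ on $G$,
$$\nu(W\cap G)\le\frac1{16}+e\sum_aw(a)\psi(a). \tag{10}$$

**Step 3: the probe detects the flow that leaves $G$.** On edges inside $G$ we have $q\le e\,\hat q$. These edges contribute at most $eD$ to the right side of (9).

Now let $a\in G$ and $b\notin G$. By (2) and $d(b)>1$,
$$1+\hat y\le2+d(b)+y\le3\,d(b)^2e^{y}.$$
Equivalently, $e^{-y}\le6\alpha\,d(b)^2$. The contribution of this edge is therefore
$$q(a,b)\psi(a)\le e\,\nu(a)K(a,b)e^{-y}\le6e\,\nu(a)K(a,b)\,\alpha(a,b)\,d(b)^2.$$
Edges with both ends outside $G$ contribute nothing. Finally, since $\alpha\le1/2$,
$$\nu(G^c)\le2\sum_{a,b}\nu(a)K(a,b)(1-\alpha(a,b))\,d(a)^2.$$

Combine these estimates with (3), (9) and (10). As $6e^2<45$, a probe $A_s$ from $\nu_s$ satisfies
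$$\nu_s(W)\le\frac1{16}+\frac{e^2D_s}\phi+\frac{45}\phi\,\mathbb E\,d(A_s)^2.$$
Average over $s$ and use (8). Since $1/16+e^2\sqrt8/50<1/2$, this proves (6). ∎

### 4.2 The Exploration Inequality

**Theorem 6.** *For every surrogate $\hat\mu:\mathcal A\to[0,1]$, the output of Algorithm 2 satisfies, for every landscape $\mu:\mathcal A\to[0,1]$,*
$$\mathbb E\,\mu(A)-v(\mu)\le23J2^{-J}+3601\,\frac{h^22^J}\phi\,\mathbb E\big(\mu(A)-\hat\mu(A)\big)^2.$$

*Proof.* Write $v=v(\mu)$ and $\mathrm{err}=\mathbb E(\mu(A)-\hat\mu(A))^2$. Put
$$e_{j,i}=\mathbb E\big(\mu(A_{j,i})-\hat\mu(A_{j,i})\big)^2,\qquad e_j=\frac1{2J}\sum_ie_{j,i}.$$
Stage $j$ is selected with probability between $2^{j-J-1}$ and $2^{j-J}$. Hence
$$\sum_j2^je_j\le2^{J+1}\,\mathrm{err}. \tag{11}$$

Let $\ell_j$ be the value of $\hat\mu(x)-v$ after stage $j$. This sequence is nonincreasing, and $\ell_0\le1$. Recall that $h/\beta_j=2^{-j}$. Say that stage $j$ *fails* if
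$$\ell_{j-1}\le10\cdot2^{-j}\quad\text{and}\quad\ell_j>5\cdot2^{-j}.$$

**Probability of failure.** Fix $j$. Let $m_i$ be the probability that $\ell_{j-1}\le10\cdot2^{-j}$ and that $\hat\mu(x)-v>5\cdot2^{-j}$ still holds after $i$ runs of stage $j$. Then $m_i\le m_{i-1}$. Applying (6) conditionally on the earlier runs gives
$$m_i\le\tfrac12m_{i-1}+b_i,\qquad b_i:=45\beta_j^2e_{j,i}/\phi.$$
Let $\bar b$ be the average of the $b_i$. At least $J$ of the $2J$ indices have $b_i\le2\bar b$. At each of them $(m_i-4\bar b)^+$ is at least halved, and at the others it does not increase. Consequently
$$\mathbb P(\text{stage }j\text{ fails})=m_{2J}\le2^{-J}+\frac{180\,h^24^j}\phi\,e_j. \tag{12}$$

**Cost of failure.** If $\ell_j>5\cdot2^{-j}$, the first stage $l\le j$ with $\ell_l>5\cdot2^{-l}$ fails, and $\ell_j\le10\cdot2^{-l}$. Thus, for $0\le j\le J$,
$$\ell_j\le5\cdot2^{-j}+\sum_{l=1}^J10\cdot2^{-l}\,\mathbf 1\{\text{stage }l\text{ fails}\}.$$
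By (11) and (12),
$$\mathbb E\,\ell_j\le5\cdot2^{-j}+\Xi,\qquad\Xi:=10\cdot2^{-J}+3600\,\frac{h^22^J}\phi\,\mathrm{err}.$$

Every run of stage $j$ starts from an arm with $\hat\mu(x)-v\le\ell_{j-1}$. So (5) gives $\mathbb E\hat\mu(A_{j,i})-v\le12\cdot2^{-j}+\Xi$. Averaging over the selected run,
$$\mathbb E\,\hat\mu(A)-v\le12J2^{-J}+\Xi.$$
It remains to add $\mathbb E|\mu(A)-\hat\mu(A)|\le2^{-J}+2^J\,\mathrm{err}/4$. ∎

Theorem 6 and Lemma 4(a) give (1).

### 4.3 Regret Bound

From now on, $C$ and $c$ denote positive absolute constants.

**Theorem 7.** *Assume (i) and (ii), and let $n\ge3$. Use Algorithm 2 in every round, with*
$$J=\max\Big\{1,\Big\lceil\tfrac12\log_2\frac{n\phi\log n}{h^2\,\mathrm{Est}}\Big\rceil\Big\}. \tag{13}$$
*Then*
$$\mathbb E\sum_{t=1}^n\big(\mu_t(a_t)-v(\mu_t)\big)\le C\,h\sqrt{\frac{n\,\mathrm{Est}\,\log n}\phi}.$$
*If $\Phi_{\beta_j}(\mu_t)\ge\phi$ for all $t$ and all $j\le J$, the left side equals $R_n$. Each round uses one noisy sample and $O(h\phi^{-2}\log^2n)$ proposals and surrogate evaluations in expectation.*

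*Proof.* Put $N=n\phi/(h^2\,\mathrm{Est})\le n$. The asserted bound is $Cn\sqrt{\log n/N}$, which is trivial if $N\log n\le1$.

Otherwise $2^J$ lies between $\sqrt{N\log n}$ and twice that value, and $J\le3\log n$. Apply Theorem 6 conditionally in each round. By (ii), the sum is at most
$$23nJ2^{-J}+3601\cdot2^Jn/N,$$
which has the required size. The second claim is Lemma 4(a). Finally, each round consists of $2J^2$ runs of mean duration $\tau/2$. ∎

**Remark 1.** Only the true landscapes need good conductance. The surrogate chains may take exponential time to mix. The runs have length proportional to $\phi^{-2}$, but only $\phi^{-1}$ enters (1).

**Remark 2.** For a fixed landscape with $\gamma^*>0$, the conductance decays exponentially in $\beta$ [4]. Theorem 7 then does not give $\sqrt n$ regret against the optimum as $n\to\infty$. Its bound against the trap level still holds, as does Theorem 3.

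**Remark 3.** Suppose that the landscape is fixed and that pulls must follow edges, as in [1]. Split time into blocks of length $m$. In each block, walk to the output of Algorithm 2, stay there, and pass one observation to the estimator. Under the conductance hypothesis, the regret is
$$O\big(n\operatorname{diam}/m+h\sqrt{nm\,\mathrm{Est}\log n/\phi}\big),$$
where $\operatorname{diam}$ is the diameter of the graph. The best $m$ gives order $n^{2/3}$ up to logarithms. We do not prove a $\sqrt n$ rate in that model.

## 5. Adversarial Bandits

We now drop Assumption (ii). An adversary chooses $\mu_1,\dots,\mu_n$ in advance from a known convex set $\mathcal C$ of landscapes, and the learner sees only $\mu_t(a_t)$. We use the information argument of [19] and the minimax reduction of [20]; see also [21]. Theorem 6 supplies the exploration inequality that this method requires.

**Theorem 8.** *Let $n\ge3$, and choose $J$ by (13) with $\mathrm{Est}=h$. Suppose that, for some $\lambda\ge0$ and $\eta\in\mathbb R$, every $\mu\in\mathcal C$ satisfies $v(\mu)\le\lambda\mu^*+\eta$. Then there is a policy such that, for every sequence in $\mathcal C$,*
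$$\mathbb E\sum_t\mu_t(a_t)\le\lambda\min_a\sum_t\mu_t(a)+\eta n+C\,h^{3/2}\sqrt{\frac{n\log n}\phi}.$$
*In particular, one may take $\lambda=1$ and $\eta=0$ if all members of $\mathcal C$ have conductance at least $\phi$ at $\beta_1,\dots,\beta_J$.*

*Proof.* Let the learner replace each observation by a coin $Y_t$ of mean $\mu_t(a_t)$. There are finitely many deterministic policies based on these coins. By the minimax theorem, it suffices to prove the bound on average under each finitely supported prior on sequences, with a policy that may depend on the prior.

Let $a^*$ minimize $\sum_t\mu_t$, and let $\mathcal H_t$ be the history before round $t$. Define
$$\hat\mu_t=\mathbb E[\mu_t\mid\mathcal H_t],\qquad\bar\mu_t=\mathbb E[\mu_t\mid\mathcal H_t,a^*].$$
Convexity gives $\bar\mu_t\in\mathcal C$. Draw $a_t$ by Algorithm 2 with surrogate $\hat\mu_t$. Given $\mathcal H_t$, this draw is independent of the sequence. Hence
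$$\mathbb E\,\mu_t(a_t)=\mathbb E\,\bar\mu_t(a_t),\qquad\mathbb E\,v(\bar\mu_t)\le\lambda\,\mathbb E\,\bar\mu_t(a^*)+\eta=\lambda\,\mathbb E\,\mu_t(a^*)+\eta.$$
Pinsker's inequality and the chain rule for mutual information give
$$\sum_t\mathbb E\big(\bar\mu_t(a_t)-\hat\mu_t(a_t)\big)^2\le\frac12\sum_tI\big(a^*;(a_t,Y_t)\mid\mathcal H_t\big)\le\frac12\log k\le h.$$
Apply Theorem 6 to $\bar\mu_t$ and $\hat\mu_t$, conditionally on $(\mathcal H_t,a^*)$, and sum as in Theorem 7. ∎

The bound does not depend on the dimension of $\mathcal C$.

## 6. Lower Bound

**Theorem 9.** *Let $\phi\le1/404$ and $6\log(1/\phi)\le h\le\phi^{-2}$. Let $D\ge1$ be an integer, and let $n\ge Dh^2/\phi$. There are a weighted graph satisfying (4), a context sequence, and a finite class $\mathcal F$ with $\log|\mathcal F|\le5D\log(1/\phi)$, with the following properties.*

*(a) Every landscape in the class has conductance at least $\phi$ at every $\beta\ge0$.*

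*(b) Under standard Gaussian noise, every policy has, for some member of $\mathcal F$,*
$$R_n\ge c\,h\sqrt{nD/\phi}.$$

*This holds even if the policy knows the graph and the class and has unlimited computing power.*

By Lemma 1, Theorem 7 matches this bound up to a factor $O(\sqrt{\log n\log(1/\phi)})$.

*Proof.* **The graph.** Put
$$B=\lfloor1/(101\phi)\rfloor,\qquad L=\min\{\lfloor h/3\rfloor,B^2\},\qquad r=\lceil2\log_2L\rceil.$$
The hypotheses give $B\ge4$, $L\ge8$, $r+1\le L$, $B\ge c/\phi$ and $L\ge ch$.

Take a tree of depth $L$. The root has $B$ children, vertices at depths $1,\dots,r$ have two, and all other internal vertices have one. The set $\Theta$ of leaves has size $B2^r\le2B^5\le\phi^{-5}$.

Give each edge between depths $j-1$ and $j$ the weight
$$g_j=\exp\big(-2j-j^2/(2L)\big),$$
and set $g_0=1$. Then $e^{-3}\le g_{j+1}/g_j\le e^{-2}$ for $0\le j<L$. The vertex weights in the subtree of a vertex at depth $j\ge1$ sum to at most
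$$\frac{1+2e^{-2}}{1-2e^{-2}}\,g_j\le2g_j. \tag{14}$$
The whole tree therefore has weight at most $3Bg_1\le B/2$. It follows that
$$\log(2/\min\pi_0)\le\log B+5L/2\le h,$$
which is (4).

Let $m=\lfloor n/D\rfloor$ and $\varepsilon=\sqrt{B/(112m)}$. The assumption on $n$ gives $\varepsilon\le1/(2L)$. For each leaf $\theta$, define
$$\mu_\theta(a)=\varepsilon\operatorname{dist}(a,\theta)\in[0,1].$$

**Conductance.** Fix $\theta$ and $\beta$, and put $\sigma=\beta\varepsilon$. Rescale masses and flows by a common factor so that
$$w(a)=g(a)e^{\sigma(L-\operatorname{dist}(a,\theta))}.$$
Let $\theta_0,\dots,\theta_L$ be the path from the root to $\theta$, and put $F(j)=g_je^{\sigma j}$.

For $j\ge1$, the vertex $\theta_j$ and its side branches have total mass at most $2F(j)$, by (14). For $j=0$ they have mass at most $B$. The edge $\{\theta_{j-1},\theta_j\}$ has flow $g_je^{\sigma(j-1)}\ge e^{-3}F(j-1)$.

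Let $j_0$ maximize $F$ on $\{0,\dots,L\}$. The second difference of $\log F$ is $-1/L$. Starting from any index $i$ and moving $l$ steps away from $j_0$ therefore multiplies $F$ by at most $e^{-l(l-1)/(2L)}$. The sum of $F$ over such a tail, including $i$, is at most
$$\big(2+\sqrt{\pi L/2}\big)F(i)\le2B\,F(i).$$

Call the *far side* of an edge the component, after its removal, that does not contain $\theta_{j_0}$. There are three cases.

- For an edge off the path, (14) bounds the mass of the far side by twice the flow.
- For $\{\theta_{j-1},\theta_j\}$ with $j>j_0$, the far side has mass at most $4BF(j-1)$.
- For $\{\theta_{j-1},\theta_j\}$ with $j\le j_0$, it has mass at most $B+4BF(j-1)\le5BF(j-1)$, because $F(j-1)\ge F(0)=1$.

In every case the far side has mass at most $5e^3B\le101B$ times the flow of the edge. For any set $S$, one of $S$ and $S^c$ omits $\theta_{j_0}$, and that set is covered by the far sides of the boundary edges. Hence $\Phi_\beta(\mu_\theta)\ge1/(101B)\ge\phi$. This proves (a).

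**Regret.** As in the contextual lower bound of [22], we use independent copies of one problem. Present $D$ contexts for $m$ consecutive rounds each, and repeat the last context in any remaining rounds. Each context has an independent uniform leaf $\theta$. Thus $\mathcal F$ is indexed by $\Theta^D$ and has the stated size.

Fix one block and condition on the earlier history, which is independent of its leaf. Let $P_\theta$ be the law of the block. Let $P_0$ be its law under the landscape $\mu_0(a)=\varepsilon(L+\operatorname{depth}(a))$. If $p_\theta(a)$ is the depth of the last common ancestor of $a$ and $\theta$, then
$$\mu_0(a)-\mu_\theta(a)=2\varepsilon\,p_\theta(a).$$
For fixed $a$ and uniform $\theta$, we have $\mathbb P(p_\theta(a)\ge l)\le2^{1-l}/B$ for $1\le l\le r+1$. Therefore
$$\mathbb E_\theta\,p_\theta(a)^2\le\frac1B\Big(\sum_{l\ge1}(2l-1)2^{1-l}+L^22^{-r}\Big)\le\frac7B.$$

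Under $P_0$ the pulls do not depend on $\theta$. The chain rule for Gaussian observations then gives
$$\mathbb E_\theta\,\mathrm{KL}(P_0\|P_\theta)\le14\varepsilon^2m/B=1/8.$$
By Pinsker's inequality, the average total variation distance is at most $1/4$.

Consider the fraction of pulls made in the subtree of $\theta_1$. Averaged over $\theta$, its expectation is at most $1/B$ under $P_0$. It is therefore at most $1/B+1/4\le1/2$ under $P_\theta$. Every other pull has gap at least $\varepsilon L$. Summing over blocks, the average regret is at least
$$\tfrac12Dm\,\varepsilon L\ \ge\ c\,h\sqrt{nD/\phi}.$$
This proves (b). ∎

## Appendix. List of Notations

| Notation | Description |
|---|---|
| $\mathcal A,\ k,\ n$ | Arm set, number of arms, number of rounds |
| $\mu,\ \hat\mu,\ \mu^*$ | True landscape, surrogate, least true loss |
| $K,\ \pi_0$ | Proposal and its stationary law |
| $w,\ q$ | Unnormalized Gibbs masses and Metropolis flows |
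| $y,\ d$ | Scaled uphill increment and scaled surrogate error |
| $\alpha$ | Acceptance probability of the probe |
| $\mathrm{Est}$ | Bound on the total squared estimation error |
| $\Lambda$ | $\int_0^\tau\beta(s)^2ds$ |
| $h$ | Entropy parameter, see (4) |
| $\Phi_\beta,\ v$ | Conductance and trap level |

## References

[1] S. M. Shah, "Making simulated annealing sample efficient for discrete stochastic optimization," arXiv:2009.06188, 2020.

[2] S. Kirkpatrick, C. D. Gelatt, and M. P. Vecchi, "Optimization by simulated annealing," *Science*, vol. 220, 1983.

[3] B. Hajek, "Cooling schedules for optimal annealing," *Mathematics of Operations Research*, vol. 13, 1988.

[4] R. Holley and D. Stroock, "Simulated annealing via Sobolev inequalities," *Communications in Mathematical Physics*, vol. 115, 1988.

[5] S. B. Gelfand and S. K. Mitter, "Simulated annealing with noisy or imprecise energy measurements," *Journal of Optimization Theory and Applications*, vol. 62, 1989.

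[6] C. Bouttier and I. Gavra, "Convergence rate of a simulated annealing algorithm with noisy observations," *Journal of Machine Learning Research*, vol. 20, 2019.

[7] A. Belloni, T. Liang, H. Narayanan, and A. Rakhlin, "Escaping the local minima via simulated annealing: Optimization of approximately convex functions," *COLT*, 2015.

[8] T. Nguyen, A. Shameli, Y. Abbasi-Yadkori, A. Rao, and B. Kveton, "Sample efficient graph-based optimization with noisy observations," *AISTATS*, 2019.

[9] T. Zhang, K. Johansson, and N. Li, "Multi-armed bandit learning on a graph," arXiv:2209.09419, 2022.

[10] R. Baptista and M. Poloczek, "Bayesian optimization of combinatorial structures," *ICML*, 2018.

[11] H. Dadkhahi et al., "Combinatorial black-box optimization with expert advice," arXiv:2006.03963, 2020.

[12] N. Abe and P. M. Long, "Associative reinforcement learning using linear probabilistic concepts," *ICML*, 1999.

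[13] D. J. Foster and A. Rakhlin, "Beyond UCB: Optimal and efficient contextual bandits with regression oracles," *ICML*, 2020.

[14] D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin, "The statistical complexity of interactive decision making," arXiv:2112.13487, 2021.

[15] Y. Zhu, D. J. Foster, J. Langford, and P. Mineiro, "Contextual bandits with large action spaces: Made practical," *ICML*, 2022.

[16] D. P. Foster and A. Rakhlin, "On submodular contextual bandits," arXiv:2112.02165, 2021.

[17] Y. Zhang, P. Liang, and M. Charikar, "A hitting time analysis of stochastic gradient Langevin dynamics," *COLT*, 2017.

[18] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, and D. X. Wu, "Locally stationary distributions: A framework for analyzing slow-mixing Markov chains," *FOCS*, 2024.

[19] D. Russo and B. Van Roy, "An information-theoretic analysis of Thompson sampling," *Journal of Machine Learning Research*, vol. 17, 2016.

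[20] S. Bubeck, O. Dekel, T. Koren, and Y. Peres, "Bandit convex optimization: $\sqrt T$ regret in one dimension," *COLT*, 2015.

[21] D. J. Foster, A. Rakhlin, A. Sekhari, and K. Sridharan, "On the complexity of adversarial decision making," *NeurIPS*, 2022.

[22] A. Agarwal, M. Dudík, S. Kale, J. Langford, and R. E. Schapire, "Contextual bandit learning with predictable rewards," *AISTATS*, 2012.
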